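# Multiple Objective Bottleneck and k-max Problems in Worst-Case Optimal Time: Matroids and Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gorski, Klamroth and Ruzika compute the nondominated set of a combinatorial problem with $n$ elements, one general objective and $p$ bottleneck or k-max objectives in time $O(n^p\cdot T)$, where $T$ is the time for one $\varepsilon$-constraint problem. For fixed $p$ and a sum as first objective, we remove the factor $T$ for two problem classes. For spanning trees, and for bases of any matroid with a unit-cost independence oracle, we obtain $O(n^p)$ for all $p\ge2$ and arbitrary k-max objectives. For shortest paths with nonnegative weights and bounded $k$, we obtain $O(n^p)$ for all $p\ge3$. Both bounds match the worst-case size of the output. We also obtain $O(n\log^3n)$ for matroids with $p=1$, and $O(n^{5/2})$ for the path problem with $p=2$. A smaller exponent in the last bound would give an exponent below five for the minimum-weight 5-clique problem.

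*Keywords:* combinatorial optimization, multiple objective, bottleneck, k-max, matroid, shortest path

## 1. Introduction

A route or a network is often judged both by its total cost and by its worst components. A bottleneck objective measures the single worst component, while a k-max objective tolerates $k-1$ exceptions. Such objectives take few values, so all trade-offs can be found by solving one subproblem for each combination of thresholds. We show that, for two basic problem classes, these subproblems can be solved together in constant amortized time each.

Let $\mathcal E$ be a set of $n$ elements and $\mathcal X$ a family of feasible subsets. We are given an objective $f\colon\mathcal X\to\mathbb Z$, cost functions $c^1,\dots,c^p\colon\mathcal E\to\mathbb Z$, and positive integers $k_1,\dots,k_p$ with $k_i\le|S|$ for all $S\in\mathcal X$. The *k-max objective* $g_i(S)$ is the $k_i$-th largest of the numbers $c^i(e)$, $e\in S$. It is a *bottleneck objective* if $k_i=1$. We study

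$$\min\ \big(f(S),g_1(S),\dots,g_p(S)\big)\quad\text{s.t. } S\in\mathcal X.\tag{MCOP}$$

A feasible solution is *efficient* if no other one is at least as good in all objectives and better in one. The objective vectors of the efficient solutions form the *nondominated set* $\mathcal Y_N$.

The main theorem of Gorski, Klamroth and Ruzika [1, Theorem 3.4] computes $\mathcal Y_N$ in time $O(n^p\cdot T)$, where $T$ is the time to minimize $f$ under upper bounds on $g_1,\dots,g_p$. For trees and paths, a solver that reads its input has $T=\Omega(n)$. For a sum objective $f(S)=w(S)=\sum_{e\in S}w(e)$ with integer weights, we prove the following deterministic bounds.

| Feasible solutions | $k_1,\dots,k_p$ | $p$ | Time |
|---|---|---|---|
| spanning trees, matroid bases | arbitrary | $p\ge2$ | $O(n^p)$, optimal |
| spanning trees, matroid bases | arbitrary | $p=1$ | $O(n\log^3n)$ |
| paths, $w\ge0$ | bounded | $p\ge3$ | $O(n^p)$, optimal |
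| paths, $w\ge0$ | bounded | $p=2$ | $O(n^{5/2})$ |

Within these bounds we list $\mathcal Y_N$ and build a data structure that returns an efficient solution $S$ for any listed point in time $O(|S|\log n)$.

Throughout, $p$ is fixed and hidden constants depend on it. For matroids they do not depend on the $k_i$. Arithmetic on numbers of $O(\log(nW))$ bits takes unit time, where $W\ge1$ bounds the absolute values of the input numbers. For general matroids, an independence test counts as one step. No oracle is used for graphs, where $n$ is the number of edges.

Section 2 reviews earlier work. Section 3 develops a general recursion and applies it to paths in Section 3.1 and to matroids in Section 3.2. Section 4 states what remains open.

## 2. Literature Review

Besides the general bound, [1] shows that a bound on a k-max objective is a cardinality constraint, a reformulation that we use. For spanning trees with one sum and one k-max objective, [1, Corollary 3.10] gives $O(n^2+n|V|\log|V|)$, where $V$ is the vertex set.

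Pinto and Pascoal [2] treat paths with two bottleneck objectives by solving shortest path problems in threshold subgraphs, of which there can be $\Theta(n^2)$. Bornstein, Maculan, Pascoal and Pinto [3] use reoptimization for several bottleneck objectives. For spanning trees with only bottleneck objectives, $O(n^p\log n)$ already follows by running Eppstein's offline algorithm [4] along each line of the threshold grid. In that special case our gain for $p\ge2$ is only logarithmic.

With several k-max objectives, a matroid subproblem has $p$ overlapping cardinality constraints. It can be solved in polynomial time by guessing how many elements of each type are used and applying matroid intersection; see the discussion in [5]. Frederickson and Srinivas [6] give structural results and update algorithms for optimal bases when all these numbers are prescribed.

Eisenbrand, Rohwedder and Węgrzycki [5] prove proximity bounds for the feasibility version of such problems. Liu, Oki and Xu [7] prove a weighted proximity theorem for finitely many forbidden group labels. We need a weighted bound under equations, and prove a crude one as a tool (Lemma 3.9). Its averaging and rounding step follows [5].

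Several other ingredients are borrowed. Halving a parameter range while contracting and deleting settled elements is the idea of [4], there for one parameter and without side constraints. Replacing a graph by its terminal distances is standard. The monotonicity of greedy bases under prices is the gross substitutes property [8], and related monotonicity results appear in [6]. Our price search is a simple form of Megiddo's multidimensional search [9].

Finally, Saha, Vassilevska Williams, Xu and Ye [10] reduce minimum-weight 4-clique to incremental shortest paths, which corresponds to $p=1$. Proposition 3.6 adapts their parallel-arc construction to two thresholds.

## 3. The Algorithms

We first record what any algorithm must pay.

**Lemma 3.1** *If $k_1+\dots+k_p\le n/2$, there are spanning tree and shortest path instances with $n$ edges and $|\mathcal Y_N|=\Omega(n^p)$.*

*Proof.* Let $q=\lfloor n/(2p)\rfloor$. Connect in series $p$ bundles of $q$ parallel edges and $n-pq$ single edges. Edge $r\in\{1,\dots,q\}$ of bundle $i$ has $w=q-r$ and $c^i=r$. For each $i$, exactly $k_i-1$ single edges have $c^i=q+1$. All other data are zero. The objective vectors are the $q^p$ points $(pq-\sum_ir_i,r_1,\dots,r_p)$. They have equal coordinate sums, so none dominates another. □

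Thus a solver that returns one solution per call must be called $\Omega(n^p)$ times in the worst case. To improve on $O(n^p\cdot T)$, we share work between the subproblems.

For each $i$, sort $\mathcal E$ by nonincreasing $c^i$, and let $r_i(e)\in\{1,\dots,n\}$ be the position of $e$. Let $\hat n$ be the least power of two with $\hat n\ge n$. For $\nu\in\{0,\dots,\hat n-1\}^p$, the *pattern* $a^\nu(e)\in\{0,1\}^p$ has $i$-th entry $1$ exactly if $r_i(e)\le\nu_i$. Put $a^\nu(S)=\sum_{e\in S}a^\nu(e)$ and $b=(k_1-1,\dots,k_p-1)$, and define

$$\Phi(\nu)=\min\{f(S):S\in\mathcal X,\ a^\nu(S)\le b\}.\tag{$P_\nu$}$$

Vector inequalities are componentwise, and $\min\emptyset=\infty$.

For $\theta\in\prod_ic^i(\mathcal E)$, let $\nu_i(\theta)=|\{e:c^i(e)>\theta_i\}|$ and $\Psi(\theta)=\Phi(\nu(\theta))$. The constraints of $(P_{\nu(\theta)})$ say precisely that $g(S)\le\theta$. A *lower neighbour* of $\theta$ is obtained by lowering one coordinate $\theta_i$ to the next value in $c^i(\mathcal E)$.

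**Lemma 3.2** *The set $\mathcal Y_N$ consists of the points $(\Psi(\theta),\theta)$ for which $\Psi(\theta)$ is finite and smaller than $\Psi(\theta')$ for every lower neighbour $\theta'$. Every optimal solution of $(P_{\nu(\theta)})$ attains such a point.*

*Proof.* Let $S$ be efficient and $\theta=g(S)$. Then $f(S)=\Psi(\theta)$, and $\Psi(\theta')\le\Psi(\theta)$ would yield a solution dominating $S$.

Conversely, suppose that $\theta$ satisfies the condition. Since $\Psi$ is nonincreasing, every $S$ with $g(S)\le\theta$ and $g(S)\ne\theta$ has $f(S)>\Psi(\theta)$. An optimal solution therefore has $g(S)=\theta$ and is efficient. □

It suffices to tabulate $\Phi$. A *box of side $s$*, for a power of two $s\le\hat n$, is a subset $Q=\prod_i\{t_i,\dots,t_i+s-1\}$ of the grid with all $t_i$ divisible by $s$. If $s>1$, it splits into $2^p$ *children* of side $s/2$.

Let $U(Q)$ be the set of elements whose pattern varies over $Q$. Such an element satisfies $t_i<r_i(e)<t_i+s$ for some $i$. Hence $|U(Q)|\le p(s-1)$, and $U(Q)$ can be listed in time $O(s)$.

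A *reduction scheme* provides a reduced instance $R(Q)$ for each box $Q$ of side $s$, with the following properties:

- $R(Q)$ can be computed from the sorted input in time $\tau_0(s)$;
- $R(Q)$ can be computed from a reduced instance of the parent of $Q$ in time $\tau(s)$;
- $\Phi(\nu)$ can be computed from $R(\{\nu\})$ in constant time.

**Algorithm 1** Box Algorithm for (MCOP)

*Input:* An instance, a reduction scheme, and a power of two $s_0\le\hat n$.
*Output:* $\mathcal Y_N$.

1. Compute $R(Q)$ from the input for every box of side $s_0$.
2. Starting from each such box, compute the reduced instances of its descendants in depth-first order.
3. Record $\Phi(\nu)$ at each box $\{\nu\}$.
4. Return the points that pass the test of Lemma 3.2.

**Theorem 3.3** *Given a reduction scheme, Algorithm 1 computes $\mathcal Y_N$ in time*

$$O\Big(n\log n+n^p+\frac{n^p}{s_0^p}\,\tau_0(s_0)+n^p\sum_{s<s_0}\frac{\tau(s)}{s^p}\Big),$$

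*where $s$ ranges over powers of two.*

*Proof.* There are $(\hat n/s)^p$ boxes of side $s$. Sorting takes $O(n\log n)$ time, and Lemma 3.2 needs $O(1)$ comparisons per threshold vector. □

Taking $s_0=1$ and $\tau_0(1)=T$ recovers the bound of [1], apart from sorting. We now construct schemes for which the sum converges.

### 3.1. Multiple Objective Shortest Path Problems

Let $\mathcal X$ be the set of simple paths between distinct vertices $v_0$ and $v_1$ of a digraph $(V,\mathcal E)$ without isolated vertices. Undirected edges may be replaced by pairs of opposite arcs. Assume that $w\ge0$ and that all $k_i$ are bounded by a constant.

Replace $w(e)$ by $(n+1)w(e)+1$. The weights are now positive, and an optimal path is also optimal for the old weights. Its old weight is recovered by integer division by $n+1$.

Let $Z=\prod_i\{0,\dots,k_i-1\}$. The graph $G_\nu$ has vertex set $V\times Z$. Each arc $e=(u,v)$ has a copy of weight $w(e)$ from $(u,z)$ to $(v,z+a^\nu(e))$ whenever both vertices exist.

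Paths from $(v_0,0)$ to $\{v_1\}\times Z$ project to walks that obey the constraints of $(P_\nu)$, counting arcs with multiplicity. Conversely, every feasible path lifts to $G_\nu$. Removing a cycle from a walk lowers its weight and preserves the constraints. Hence a shortest path from $(v_0,0)$ to $\{v_1\}\times Z$ projects to a simple path that solves $(P_\nu)$.

For a box $Q$, let $G_Q$ consist of the copies of the arcs outside $U(Q)$. This graph does not depend on $\nu\in Q$. The *terminals* of $Q$ are all copies of $v_0$, of $v_1$, and of the endpoints of arcs in $U(Q)$. There are $O(s)$ of them. Let $R(Q)$ be the matrix of distances between the terminals in $G_Q$.

We use Chan's theorem [11]: all distances in a weighted digraph on $q$ vertices, and the min-plus product of two $q\times q$ matrices, can be computed deterministically in time $O(q^3(\log\log q)^3/\log^2q)$.

**Lemma 3.4** *These matrices form a reduction scheme with $\tau_0(s)=O(sn\log n)$ and $\tau(s)=O(s^3/\log^{3/2}(2s))$.*

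*Proof.* Since $U(\{\nu\})=\emptyset$, the constant-size matrix $R(\{\nu\})$ determines $\Phi(\nu)$. Running Dijkstra's algorithm from every terminal gives the bound on $\tau_0$.

Let $Q'$ be the parent of $Q$. Then $G_Q$ arises from $G_{Q'}$ by adding the copies of the arcs in $U(Q')\setminus U(Q)$. Their endpoints, and all terminals of $Q$, are terminals of $Q'$. A path in $G_Q$ between terminals thus splits into added arcs and paths of $G_{Q'}$ between terminals of $Q'$. So $R(Q)$ results from one all-pairs computation on $O(s)$ vertices, using the entries of $R(Q')$ and the added arcs. □

**Theorem 3.5** *For shortest paths with a nonnegative sum objective, fixed $p$ and bounded $k_1,\dots,k_p$, the set $\mathcal Y_N$ can be computed in time $O(n^p)$ if $p\ge3$, and in time $O(n^{5/2})$ if $p=2$. An efficient path $S$ for any point of $\mathcal Y_N$ can then be reported in time $O(|S|\log n)$.*

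*Proof.* Apply Theorem 3.3. For $p\ge3$ take $s_0=\hat n$. The first reduction costs $O(n^2\log n)$, and the sum is $O(\sum_{j\ge1}j^{-3/2})=O(1)$.

For $p=2$ take $s_0=\Theta(\sqrt n\log n)$. The time is

$$O\Big(\frac{n^3\log n}{s_0}+\frac{n^2s_0}{\log^{3/2}s_0}\Big)=O(n^{5/2}).$$

To report paths, store the Dijkstra trees and a predecessor matrix for every all-pairs computation. The latter takes one more min-plus product, with the index of the predecessor encoded in low-order digits. Expand the optimal path level by level. Every arc stands for a nonempty subpath, so there are at most $|S|$ arcs on each of the $O(\log n)$ levels. □

For $p\ge4$ the Floyd–Warshall algorithm can replace Chan's. For $p=2$ the bound exceeds the output size. The next result ties its exponent to the exponent of exhaustive search for 5-cliques.

**Proposition 3.6** *Let $0<\varepsilon\le1/2$. Suppose that $\mathcal Y_N$ can be computed in time $O(n^{5/2-\varepsilon})$ for paths in acyclic multigraphs with a nonnegative sum objective and two bottleneck objectives. Then a minimum-weight 5-clique in a complete 5-partite graph with parts of size $q$ and nonnegative integer edge weights can be found in time $O(q^{5-2\varepsilon})$.*

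*Proof.* Let $a,b,c,d,v$ range over the five parts, each numbered $0,\dots,q-1$. Let $\omega$ be the edge weights and $\Gamma=4\max\omega+1$. Create the following $6q^2$ arcs from a source $o$ towards a sink $o'$.

| Arc | One for each | $w$ | $c^1$ | $c^2$ |
|---|---|---|---|---|
| $o\to b$ | $a,b$ | $\Gamma(q^2-aq-b)$ | $aq+b$ | $0$ |
| $b\to v$ | $b,v$ | $\omega(b,v)$ | $0$ | $0$ |
| $v\to v'$ | $a,v$ | $\Gamma(q-a)+\omega(a,v)$ | $aq$ | $0$ |
| $v'\to v''$ | $c,v$ | $\Gamma(q-c)+\omega(c,v)$ | $0$ | $cq$ |
| $v''\to d$ | $d,v$ | $\omega(d,v)$ | $0$ | $0$ |
| $d\to o'$ | $c,d$ | $\Gamma(q^2-cq-d)$ | $0$ | $cq+d$ |

A path uses one arc from each row, and its $\omega$-terms sum to less than $\Gamma$. Under the thresholds $\theta=(aq+b,cq+d)$, the coefficient of $\Gamma$ is minimized exactly by the paths with indices $a,b,c,d$ and arbitrary $v$. Therefore $\Psi(\theta)$ is a known multiple of $\Gamma$ plus

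$$\min_v\big(\omega(a,v)+\omega(b,v)+\omega(c,v)+\omega(d,v)\big).$$

Two-dimensional prefix minima recover $\Psi$ from $\mathcal Y_N$ in time $O(q^4)$. Add the six weights among $a,b,c,d$ to the displayed minimum, choose the best quadruple, and scan for its best $v$. □

### 3.2. Multiple Objective Matroid and Spanning Tree Problems

Now let $\mathcal X$ be the set of bases of a matroid, with $w$ and the $k_i$ arbitrary. We show that, in a box of side $s$, all but $O(s)$ elements can be contracted or deleted, and that they can be identified in nearly linear time.

We begin with two changes to the instance. The first turns the constraints into equations that are always feasible. For each $i$, add $2n$ pairs of parallel elements as direct summands. For every $\nu$, one element of each pair has the $i$-th unit vector as its pattern, and the other has pattern $0$. In $n$ of the pairs, the element with pattern $0$ has weight $2nW+1$. All other new elements have weight $0$. Call the resulting matroid $M$, put $\beta=b+n\mathbf 1$, and consider

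$$\min\{w(B):B\text{ a base of }M,\ a^\nu(B)=\beta\}.\tag{$P'_\nu$}$$

Every original base $S$ extends to a feasible base, since $0\le b_i+n-a_i^\nu(S)\le2n$. The elements of weight $2nW+1$ can be avoided exactly if $a^\nu(S)\le b$. So the optimum equals $\Phi(\nu)$ if that is finite, and exceeds $nW$ otherwise. A graphic matroid stays graphic.

The second change limits ties. Number the elements of $M$ as $1,\dots,m_0$, and replace $w(e)$ by

$$4m_0^4\,w(e)+2m_0e^2+e.$$

The added terms sum to less than $4m_0^4$. New optimal bases are therefore optimal for the old weights, and old values are recovered by integer division. Moreover,

$$\text{the differences }w(e)-w(e'),\ e\ne e',\text{ are nonzero and pairwise distinct.}\tag{1}$$

Indeed, a difference determines $e-e'$ through its residue modulo $2m_0$, and then $e^2-e'^2$ through its residue modulo $4m_0^4$. Let $H$ be the largest absolute value of a new weight.

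Consider a matroid $N$ whose elements have *colours* in $\mathcal C=\{0,1\}^p$, and put $C=2^p$. Let $z(B)\in\mathbb Z^{\mathcal C}$ count the elements of each colour in $B$. Write $z_J=\sum_{j\in J}z_j$, and let $u_j$ be the unit vectors of $\mathbb R^{\mathcal C}$. Let $A$ be the $p\times C$ matrix whose column $j$ is the vector $j$. Thus $Az(B)$ is the sum of the colours in $B$.

A *price vector* $\pi\in\mathbb R^{\mathcal C}$ gives an element $e$ of colour $j$ the weight $w_\pi(e)=w(e)+\pi_j$. Let $B_N(\pi)$ be the minimum base found by the greedy algorithm, with ties resolved in favour of smaller numbers. Put $x(\pi)=z(B_N(\pi))$. The next three lemmas hold for real weights.

**Lemma 3.7**

1. *If $\pi\le\sigma$ and $\pi_j=\sigma_j$, then every element of colour $j$ in $B_N(\pi)$ lies in $B_N(\sigma)$.*
2. *If $\sigma\ge\pi$ on $J\subseteq\mathcal C$ and $\sigma\le\pi$ outside $J$, then $x_J(\sigma)\le x_J(\pi)$.*
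3. *If $N'$ arises from $N$ by deleting or contracting each element of a set $U$, then*
$$B_{N/U}(\pi)\subseteq B_{N'}(\pi)\subseteq B_{N\setminus U}(\pi)\quad\text{and}\quad\|z(B_{N'}(\pi))-x(\pi)\|_1\le2|U|.$$

*Proof.* An element is selected exactly if its predecessors in the greedy order do not span it. In Part 1, an element of colour $j$ can only lose predecessors when $\pi$ is replaced by $\sigma$.

For Part 2 let $\rho=\max(\pi,\sigma)$. Part 1 gives $x_J(\sigma)\le x_J(\rho)$ and $x_{\mathcal C\setminus J}(\pi)\le x_{\mathcal C\setminus J}(\rho)$. All bases have equal size, so $x_J(\rho)\le x_J(\pi)$.

For Part 3 let $e\notin U$, and let $P$ be its set of predecessors outside $U$. Membership of $e$ in $B_{N'}(\pi)$ or in $B_N(\pi)$ means that $P\cup U'$ does not span $e$ in $N$, for a suitable $U'\subseteq U$. Hence both $B_{N'}(\pi)$ and $B_N(\pi)\setminus U$ lie between $B_{N/U}(\pi)$ and $B_{N\setminus U}(\pi)$. The sizes of these two sets differ by at most $|U|$. □

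We use Edmonds' matroid intersection theorem [12] in the following form. Take the base polytope of $N$, and impose on some colour classes an integer upper bound or an integer value for the sum of their coordinates. The resulting polytope is integral, because it is a face of the intersection of two matroid polytopes (or empty).

**Lemma 3.8** *Suppose that distinct bases have distinct weights. Let $y$ be integral and let $J_1,J_2\subseteq\mathcal C$ be disjoint. Let $Y$ be the minimum base subject to $z_l=y_l$ for $l\in J_1$ and $z_l\le y_l$ for $l\in J_2$. Then $Y=B_N(\sigma)$ for some $\sigma$ that is nonnegative on $J_2$ and zero outside $J_1\cup J_2$.*

*Proof.* Raise the weights of the elements of $Y$ by a positive amount so small that $Y$ stays optimal. By integrality, it is also optimal for the linear relaxation. Let $\sigma$ consist of optimal Lagrange multipliers of the colour constraints. Then $Y$ minimizes the raised weights plus prices over all bases. After the raise is undone, $Y$ is the unique minimum base for $w_\sigma$. □

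**Lemma 3.9** *There is an integer $\kappa$, depending only on $p$, with the following property. Suppose that distinct bases have distinct weights. Let $X$ be the minimum base, and let $Y$ be minimum among the bases $B$ with $Az(B)=Az(Y)$. Then*

$$\|z(X)-z(Y)\|_1\le\kappa\big(1+\|Az(X)-Az(Y)\|_\infty\big).$$

*Proof.* Put $x=z(X)=x(0)$ and $y=z(Y)$. For colours $i\ne j$, let $Y^{ij}$ be the minimum base among those with count vector $y+t(u_j-u_i)$ for some $t\ge0$. Let $t_{ij}$ be its value of $t$. By Lemma 3.8, $Y^{ij}=B_N(\sigma^{ij})$ with $\sigma^{ij}_i\ge0=\sigma^{ij}_j$.

We claim that every nonempty $J\subsetneq\mathcal C$ satisfies

$$y_J-x_J\le\sum_{i\in J,\,j\notin J}t_{ij}.\tag{2}$$

Define, componentwise, $\rho^i=\min_{j\notin J}\sigma^{ij}$ for $i\in J$, and $\pi=\max_{i\in J}\rho^i$. For each colour $l$, some $j\notin J$ has $\rho^i_l=\sigma^{ij}_l$, and then $x_l(\rho^i)\le x_l(\sigma^{ij})$ by Lemma 3.7(1). As all count vectors have the same sum,

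$$\sum_l\big(y_l-x_l(\rho^i)\big)^+=\sum_l\big(x_l(\rho^i)-y_l\big)^+\le\sum_{j\notin J}t_{ij}.$$

Likewise, for each $l$ some $i\in J$ has $x_l(\pi)\ge x_l(\rho^i)$. Hence $\sum_l(y_l-x_l(\pi))^+$ is at most the right side of (2). Finally, $\pi\ge0$ on $J$ and $\pi\le0$ outside $J$, so $x_J(\pi)\le x_J$ by Lemma 3.7(2). This proves (2).

The inequalities (2) are the cut conditions for a flow on $\mathcal C$ with supplies $y-x$ and capacities $t_{ij}$. By the max-flow min-cut theorem,

$$x-y=\sum_{i\ne j}\varphi_{ij}(u_j-u_i)\quad\text{for some }0\le\varphi_{ij}\le t_{ij}.\tag{3}$$

By Gordan's theorem, each nonempty set $F\subseteq\{-1,0,1\}^p$ has one of two certificates. Either a nontrivial nonnegative integer combination of $F$ vanishes, or an integer vector $\eta$ satisfies $\eta^\top v\ge1$ for all $v\in F$. Fix a certificate for each of the finitely many sets $F$, and let the integer $L\ge1$ bound their $\ell_1$-norms.

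Call a pair $(i,j)$ *long* if $t_{ij}\ge L$. For such a pair $w(Y^{ij})<w(Y)$, since $Y$ was a candidate for $Y^{ij}$ and differs from it. Let $F$ consist of the vectors $A(u_j-u_i)$ of the long pairs.

Suppose that $F$ has a certificate of the first kind. Then there are integers $\alpha_{ij}\ge0$ on the long pairs with $1\le\sum\alpha_{ij}\le L$, such that $d=\sum\alpha_{ij}(u_j-u_i)$ satisfies $Ad=0$. Writing $\chi$ for incidence vectors, the point

$$\chi_Y+\sum_{\text{long}}\frac{\alpha_{ij}}{t_{ij}}\big(\chi_{Y^{ij}}-\chi_Y\big)$$

is a convex combination of bases. Its weight is below $w(Y)$, and its count vector $y+d$ is integral. By integrality, some base with count vector $y+d$ has weight below $w(Y)$. This contradicts the choice of $Y$.

So there is a vector $\eta$ of the second kind; take $\eta=0$ if no pair is long. Multiplying (3) by $\eta^\top A$ gives

$$\sum_{\text{long}}\varphi_{ij}\le L\|A(x-y)\|_\infty+C^2L^2.$$

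The other pairs carry at most $C^2L$ units in total. Since $\|x-y\|_1\le2\sum\varphi_{ij}$, we may take $\kappa=4C^2L^2$. □

Next we show how to find prices whose greedy base has approximately prescribed counts. For $t\in\mathbb Z^{\mathcal C}$ define the concave function

$$h_t(\pi)=w_\pi(B_N(\pi))-\pi^\top t.$$

**Lemma 3.10** *Let $N$ be a coloured minor of $M$ with $m\ge2$ elements.*

1. *Let $\Pi\subset\mathbb R^{\mathcal C}$ be a nonempty polytope of dimension $d$, given by $O(1)$ inequalities with coefficients in $\{-1,0,1\}$ and integer right sides. Then $h_t$ can be maximized over $\Pi$ in time $O(m\log^{d+1}m)$.*
2. *If $v\in\{-1,0,1\}^{\mathcal C}$ and $h_t(\pi+\varepsilon v)\le h_t(\pi)$ for all small $\varepsilon>0$, then $v^\top(x(\pi)-t)\le C^2$.*

*Proof.* Let $\Delta$ be the set of differences in (1). The greedy order is fixed on each face of the arrangement of the hyperplanes $\pi_i-\pi_j=\delta$, $\delta\in\Delta$. So $h_t$ is affine on the closure of each face. The member of $\Delta$ of any given rank can be found in time $O(m\log m)$, by selection in a sum of two $m$-element sets [13].

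We use induction on $d$. For $d=0$, one greedy run evaluates $h_t$. For $d>0$, process in turn the pairs $(i,j)$ for which $\pi_i-\pi_j$ is not constant on the current $\Pi$. The function

$$\phi(\delta)=\max\{h_t(\pi):\pi\in\Pi,\ \pi_i-\pi_j=\delta\}$$

is concave on an interval $I$, and evaluating it is a problem of smaller dimension. Skip the pair if $\Delta\cap I=\emptyset$. Otherwise, binary search with comparisons of consecutive members finds a best $\delta^*\in\Delta\cap I$ using $O(\log m)$ evaluations and selections. By concavity, some maximizer of $\phi$ lies between the two neighbours of $\delta^*$ in $\Delta\cup\{\pm\infty\}$. Restrict $\Pi$ to the corresponding closed slab.

After all pairs have been processed, only $O(1)$ hyperplanes cut $\Pi$. Evaluate $h_t$ at the $O(1)$ vertices of this subdivision. These vertices have bounded denominators. Each dimension contributes one factor $O(\log m)$, which proves Part 1.

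For Part 2, the one-sided derivative of $h_t$ in direction $v$ equals $v^\top(z(B)-t)$ for some minimum base $B$ of $w_\pi$. By assumption this number is at most $0$. By (1), there is no tie within a colour and at most one tie between any two colours. So fewer than $C^2$ elements are involved in ties. All minimum bases agree on the other elements, and hence $\|z(B)-x(\pi)\|_1\le C^2$. □

Let $N$ arise from $M$ by contracting an independent set $K$ and deleting other elements. Call $(N,K)$ *valid* for a box $Q$ if $K\cap U(Q)=\emptyset$ and, for every $\nu\in Q$, some optimal solution of $(P'_\nu)$ has the form $K\cup B$ with $B$ a base of $N$. In that case $K\cup B$ is a base of $M$ for every base $B$ of $N$.

The pair $(M,\emptyset)$ is always valid, and a pair that is valid for a box is valid for its children. We pass on the weight and pattern sum of $K$ without copying $K$ itself.

**Algorithm 2** Reduction of a Matroid to a Box

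*Input:* A box $Q$ and a valid pair $(N,K)$, where $N$ has $m\ge2$ elements.
*Output:* A valid pair for $Q$.

1. Choose $\nu^0\in Q$ and colour $N$ by $a^{\nu^0}$. Let $U$ be the set of elements of $N$ in $U(Q)$. Put $\beta'=\beta-a^{\nu^0}(K)$.
2. Choose an integer vector $t$ with $At=\beta'$, supported on the colours that are unit vectors. Maximize $h_t$ over $\{A^\top\lambda:\|\lambda\|_\infty\le2H\,p!\}$. Call the maximizer $\pi^0$, and put $x^0=x(\pi^0)$.
3. Put $D=\kappa(1+C^2+3|U|)+4|U|$, $D'=D+C^2+1$ and $\Lambda=C(2H+1)$.
4. For each colour $j$, let $\Pi_j=\{\pi:\pi_j=0,\ \|\pi\|_\infty\le\Lambda\}$. Compute maximizers $\pi^{j,+}$ of $h_{x^0-D'\mathbf 1}$ and $\pi^{j,-}$ of $h_{x^0+D'\mathbf 1}$ over $\Pi_j$.
5. Let $K_j^-$ and $K_j^+$ be the sets of elements of colour $j$ in $B_{N/U}(\pi^{j,-})$ and $B_{N\setminus U}(\pi^{j,+})$, respectively. Put $K^\pm=\bigcup_jK_j^\pm$.
6. Contract $K^-$ and add it to $K$. Delete all elements outside $U\cup K^+$.

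**Lemma 3.11** *For a box of side $s$, Algorithm 2 runs in time $O(m\log^Cm)$ and returns a valid pair whose matroid has $O(s)$ elements.*

*Proof.* All polytopes used have dimension at most $C-1$, so Lemma 3.10 gives the running time.

*The central prices.* By validity, some base of $N$ has $Az(B)=\beta'$. Its weight bounds the function $\lambda\mapsto h_t(A^\top\lambda)$ from above. This function is affine on the cells of the arrangement formed by the coordinate hyperplanes and the hyperplanes $(i-j)^\top\lambda=\delta$, for colours $i\ne j$ and $\delta\in\Delta$. The cells are pointed, so the maximum is attained at a vertex. By Cramer's rule, every vertex has $\|\lambda\|_\infty\le2H\,p!$.

Step 2 therefore finds a maximizer over all $\lambda\in\mathbb R^p$. Applying Lemma 3.10(2) to the rows of $A$ and their negatives gives

$$\|Ax^0-\beta'\|_\infty\le C^2.\tag{4}$$

For the rest of the analysis only, replace $w(e)$ by $w(e)+\xi2^e$ with a sufficiently small $\xi>0$. The greedy orders at the $2C+1$ computed price vectors do not change, so the conclusions of Lemma 3.10(2) about them remain true. Distinct sets now have distinct weights, under both $w$ and $w_{\pi^0}$. Optimal bases remain optimal for the unperturbed weights, and any two elements differ in weight by less than $2H+1$.

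*The counts of an optimal base.* Fix $\nu\in Q$, and let $B^*$ be the minimum base of $N$ with $a^\nu(B^*)=\beta'$. Obtain $N'$ by contracting $B^*\cap U$ and deleting $U\setminus B^*$. Put $Y=B^*\setminus U$.

Outside $U$, colours and patterns agree. Hence $Y$ is minimum among the bases of $N'$ with the same value of $Az$. This also holds for $w_{\pi^0}$, since $\pi^0=A^\top\lambda$ adds the same amount to all these bases.

Let $X=B_{N'}(\pi^0)$. We have $\|Az(Y)-\beta'\|_\infty\le|U|$, and $\|z(X)-x^0\|_1\le2|U|$ by Lemma 3.7(3). With (4), this gives $\|Az(X)-Az(Y)\|_\infty\le C^2+3|U|$. Lemma 3.9, applied to $N'$ and $w_{\pi^0}$, now yields $\|z(Y)-x^0\|_1\le D-2|U|$.

The base $Y$ is in particular minimum for its own count vector. So $Y=B_{N'}(\sigma)$ for some $\sigma$, by Lemma 3.8. Using Lemma 3.7(3) again, with $x(\cdot)$ still referring to $N$,

$$\|x(\sigma)-x^0\|_\infty\le D.\tag{5}$$

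*Enclosing the prices.* Fix a colour $j$, and abbreviate $\pi^\pm=\pi^{j,\pm}$. Sort the coordinates of $\sigma$. Shrink every gap between consecutive coordinates that exceeds $2H+1$ to $2H+1$, and then shift all coordinates so that $\sigma_j=0$. The greedy order is unchanged, and now $\|\sigma\|_\infty<\Lambda$.

For $l\ne j$, Lemma 3.10(2) with $v=\pm u_l$ gives

$$\begin{aligned}
\pi_l^+<\Lambda&\ \Rightarrow\ x_l(\pi^+)\le x_l^0-D-1, &\qquad \pi_l^+>-\Lambda&\ \Rightarrow\ x_l(\pi^+)\ge x_l^0-D'-C^2,\\
\pi_l^->-\Lambda&\ \Rightarrow\ x_l(\pi^-)\ge x_l^0+D+1, & \pi_l^-<\Lambda&\ \Rightarrow\ x_l(\pi^-)\le x_l^0+D'+C^2.
\end{aligned}\tag{6}$$

Let $J=\{l:\sigma_l>\pi_l^+\}$. Every $l\in J$ has $l\ne j$ and $\pi_l^+<\Lambda$, so $x_l(\pi^+)<x_l(\sigma)$ by (5) and (6). But Lemma 3.7(2) says that $x_J(\sigma)\le x_J(\pi^+)$. Thus $J=\emptyset$.

Similarly, every $l$ in $J'=\{l:\sigma_l<\pi_l^-\}$ has $x_l(\pi^-)>x_l(\sigma)$, whereas $x_{J'}(\pi^-)\le x_{J'}(\sigma)$. Thus $J'=\emptyset$, and

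$$\pi^-\le\sigma\le\pi^+,\qquad\pi_j^-=\sigma_j=\pi_j^+=0.\tag{7}$$

*Validity.* By (7) and Lemma 3.7(1) and (3), the set of elements of colour $j$ in $Y$ lies between $K_j^-$ and $K_j^+$. This holds for every $j$, so $K^-\subseteq B^*\subseteq U\cup K^+$. Since $\nu$ was arbitrary and $K^-\cap U=\emptyset$, the output is valid.

*Size.* By (7), $\pi_l^+>-\Lambda$ and $\pi_l^-<\Lambda$ for all $l$. So the right column of (6) applies to every $l\ne j$. Count vectors have equal sums, and therefore

$$x_j(\pi^+)-x_j(\pi^-)\le2C(D'+C^2).$$

Lemma 3.7(3) gives $|K_j^+\setminus K_j^-|\le2C(D'+C^2)+4|U|=O(s)$. The remaining elements are those of $U\cup(K^+\setminus K^-)$, so there are $O(s)$ of them. □

**Theorem 3.12** *Fix $p$. Consider (MCOP) with a sum objective and arbitrary $k_1,\dots,k_p$, over the spanning trees of a connected graph or the bases of a matroid with a unit-cost independence oracle. Then $\mathcal Y_N$ can be computed in time $O(n^p)$ if $p\ge2$, which is worst-case optimal, and in time $O(n\log^3n)$ if $p=1$. An efficient solution $S$ for any point of $\mathcal Y_N$ can then be reported in time $O(|S|+\log n)$.*

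*Proof.* Let $R(Q)$ be the output of Algorithm 2, leaving minors with fewer than two elements unchanged. A box of side one has a minor of constant size, which is solved by enumeration. By Lemma 3.11, this is a reduction scheme with

$$\tau_0(s)=O(n\log^Cn),\qquad\tau(s)=O(s\log^C(2s)).$$

Apply Theorem 3.3 with $s_0=\hat n$. The sum $\sum_ss^{1-p}\log^C(2s)$ converges for $p\ge2$. For $p=1$ we have $C=2$, and the sum is $O(\log^3n)$. Optimality follows from Lemma 3.1.

For a graph, store each minor as a multigraph without isolated vertices. Contraction and deletion then take linear time, and Kruskal's algorithm performs a greedy run in time $O(m\log m)$. For an oracle matroid, keep $K$ on a stack during the depth-first traversal and include it in every test.

Finally, store at each box the elements of $\mathcal E$ contracted there, and at each box of side one the elements of $\mathcal E$ chosen by enumeration. The union of these lists over $\{\nu\}$ and its ancestors solves $(P_\nu)$ whenever that problem is feasible. □

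## 4. Conclusions and Future Research

For a sum objective and fixed $p$, the bound $O(n^p\cdot T)$ can be replaced by the optimal $O(n^p)$ in two settings: matroids with $p\ge2$ arbitrary k-max objectives, and shortest paths with nonnegative weights, bounded $k_i$ and $p\ge3$. In both, a box of thresholds has a reduced instance whose size depends only on the side of the box.

Our results do not cover the assignment problem. Successive augmenting paths interact there, so terminal distances do not suffice. By Theorem 3.3, a reduction scheme with $\tau_0$ polynomial in $n$ and $\tau$ polynomial in $s$ would give $O(n^p)$ for all sufficiently large $p$. Paths with unbounded $k_i$ also remain open, because the number of terminals grows with $\prod_ik_i$. Finally, the constants in Section 3.2 grow quickly with $p$, and a practical version would need a much smaller value of $\kappa$.
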